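# A SHORT PROOF OF THE HALL–HUANG THEOREM ON MONOTONE KERNEL REGRESSION, WITH TWO CORRECTIONS

Claude

*Autonomous unpublished manuscript*

We give a short proof of the main theorem of Hall and Huang (2001), which compares a kernel regression estimator with the monotone estimator obtained from it by tilting. As in that theorem, the regression mean is smooth, positive and increasing, with at most one stationary point, of quadratic or cubic type. The bandwidth $h$ is of size $n^{-1/5}$, and distance is a power divergence with index in $[0,1]$. One deterministic argument locates the tilted observations at both types of stationary point, and no strong approximation is needed. Two features of the published statement are false, and we correct them. At a cubic point, with nondegenerate errors, the tilted region has radius of order $h^{1/2}(\log n)^{1/4}$ rather than $h^{1/2}$. Also, the Priestley–Chao estimator on a regular design needs a mild additional condition on the kernel. All other assertions are proved, several with better rates.

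*Key words and phrases.* Energy method, kernel regression, Lagrange multiplier, monotonicity, power divergence, tilting.

## 1. Introduction.

We revisit the theory for a method of Hall and Huang (2001), who make a kernel estimator monotone by reweighting the responses as little as possible. Their main result, Theorem 4.3, describes what happens when the true regression mean $g$ is increasing. If $g'>0$, then eventually nothing is changed. If $g'$ vanishes at one point $x_0$, then the estimator changes little, and outside a shrinking neighborhood of $x_0$ it is merely multiplied by a factor $1+\Delta$ close to 1.

Our proof rests on two observations. First, the requirement that the weights sum to 1 can be dropped and restored afterwards, and this gives an exact formula for $\Delta$. Second, if the optimal weights to the right of a point are reset to their uniform values, the Lagrange inequality shows that the cube root of a certain tail sum decreases at a fixed rate for as long as tilting continues. Tilting must therefore stop within an explicit distance. The rest consists of routine bounds for the unconstrained estimator.

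The original proof uses ridged denominators and the Hungarian embedding. It treats a quadratic point in detail and a cubic point by a separate outline, and it localizes the weights through a uniform bound on the change in the derivative. At a cubic point that bound, their (5.25), is $O_p(h^{1/4})$, which $g'$ dominates only at distances of order $h^{1/8}$ or more. We need neither the ridge nor the embedding, and we handle the two cases together. We also obtain the bound $\Delta=O_p(h^3)$ in the cubic case, which Hall and Huang conjectured.

The theorem cannot be proved exactly as printed. The radius $O_p(h^{1/2})$ claimed in the cubic case is too small by a factor $(\log n)^{1/4}$ whenever the errors are nondegenerate. Moreover, for the Priestley–Chao estimator on a regular design, the stated conditions admit very rough kernels for which the conclusions fail. We prove the theorem with these two points corrected, and show that both corrections are needed.

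Related work includes that of Du, Parmeter and Racine (2013), who extend the method to several predictors and constraints, and of Carroll, Delaigle and Hall (2011), who allow measurement error. Mammen (1991) compares a kernel estimator with its isotonic projection. We know of no other proof of the theorem considered here.

Several of our ingredients are borrowed. The comparison weights in Step (iv) of Section 4.2, and the summation over blocks in Step (iii), are those of Hall and Huang, whose properties (2.3) and (2.4) also point to the role of rescaling. Absorbing a normalization into the objective function is a familiar device; see Silverman (1982). Our tail inequality is a discrete relative of the energy method for proving that solutions of nonlinear differential equations vanish locally; see Díaz and Véron (1985).

Section 2 defines the estimator and removes the normalization. Results are stated in Section 3 and proved in Section 4. One bound, needed only for the Priestley–Chao estimator with random design, is derived in the Appendix.

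## 2. Methodology.

Let the data $(X_i,Y_i)$ be ordered so that $X_1\le\dots\le X_n$, and let $X_0$ and $X_{n+1}$ be the endpoints of the design interval $\mathscr J$. For a probability vector $p$, put

$$\hat g(x|p)=\sum_{i=1}^n np_i\,W_i(x)\,Y_i .$$

The unconstrained estimator $\tilde g$ corresponds to $p_{\rm unif}=(1/n,\dots,1/n)$. Given a kernel $K$ and a bandwidth $h$, write $z_i=(x-X_i)/h$ and $S_j(x)=(nh)^{-1}\sum_i z_i^jK(z_i)$. The Nadaraya–Watson and local linear choices of $W_i(x)$ are

$$\frac{K(z_i)}{nhS_0}\qquad\text{and}\qquad\frac{(S_2-z_iS_1)K(z_i)}{nh(S_0S_2-S_1^2)},$$

and the Priestley–Chao and Gasser–Müller choices are

$$\frac{X_i-X_{i-1}}h\,K(z_i)\qquad\text{and}\qquad\frac1h\int_{(X_{i-1}+X_i)/2}^{(X_i+X_{i+1})/2}K\Big(\frac{x-u}h\Big)\,du .$$

Fix $0\le\rho\le1$. Define $\phi$ on $(0,\infty)$ by

$$\phi(1)=\phi'(1)=0,\qquad \phi''(t)=t^{\rho-2},$$

let $\phi(0)=\phi(0+)\le\infty$, and put $\Phi(u)=\sum_i\phi(u_i)$. The power divergence $D_\rho(p)$ of Cressie and Read (1984), as used by Hall and Huang, equals $\Phi(np)$ if $\rho<1$ and $n^{-1}\Phi(np)$ if $\rho=1$. The vector $\hat p$ minimizes it subject to $\hat g'(\cdot|p)\ge0$ on an interval $\mathscr I=[a,b]$.

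Set

$$\xi_i(x)=W_i'(x)Y_i,\qquad G_u(x)=\sum_iu_i\,\xi_i(x),$$

so that $G_{np}=\hat g'(\cdot|p)$ and $G_{\mathbf 1}=\tilde g'$. We work with the unnormalized problem

$$\text{minimize }\Phi(u)\text{ over }u\in[0,\infty)^n,\text{ subject to }G_u\ge0\text{ on }\mathscr I. \tag{2.1}$$

Suppose some vector with positive components is feasible. Since $\Phi$ is strictly convex with compact sublevel sets, (2.1) has a unique solution $v$. Its components are positive, because $\phi'(0+)=-\infty$.

Let $\bar v=n^{-1}\sum_iv_i$. We claim that $\hat p$ exists, is unique, and is given by

$$n\hat p=(1+\Delta)\,v,\qquad\text{where}\quad \frac1{1+\Delta}=\bar v=1-\frac{\rho\,\Phi(v)}n. \tag{2.2}$$

Differentiation in $t$ verifies the identities

$$\phi(\lambda t)=\lambda^\rho\phi(t)+\phi(\lambda)+\lambda\phi'(\lambda)(t-1),\qquad t\phi'(t)=\rho\phi(t)+t-1 .$$

By the first, $\Phi(\bar v\,np)=\bar v^{\rho}\,\Phi(np)+n\phi(\bar v)$ for every probability vector $p$. The feasible set in (2.1) is a cone, so among feasible $p$ the left side is minimized exactly when $\bar v\,np=v$. Hence $n\hat p=v/\bar v$. Next, $\Phi(\lambda v)$ is least at $\lambda=1$, so $\sum_iv_i\phi'(v_i)=0$. The second identity now gives the value of $\bar v$.

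## 3. Theoretical properties.

Our first result is deterministic. It says that if $\tilde g'$ is safely positive away from $x_0$, and can be made positive everywhere at small cost, then $v_i$ is exactly 1 away from $x_0$. We write $\|\cdot\|$ for the supremum norm on $\mathscr I$.

**THEOREM 3.1.** *Let the functions $\xi_i$ be continuous on $\mathscr I$, with $\sum_i\xi_i^2\le B^2$ for some $B>0$, and $\xi_i(x)=0$ for $|x-X_i|\ge h$. Suppose that $x_0\in\mathscr I$, $r,s>0$ and $w\in(0,\infty)^n$ satisfy*

(a) *$G_{\mathbf 1}(x)\ge s$ for all $x\in\mathscr I$ with $|x-x_0|\ge r$;*

(b) *$G_w\ge s$ on $\mathscr I$;*

(c) *$\eta\equiv s^{-1}\Phi(w)\max_i\|\xi_i\|\le\frac12$.*

*Then the solution of (2.1) satisfies $\max_i|v_i-1|\le2\eta$, and $v_i=1$ whenever*

$$|X_i-x_0|>R\equiv r+h+19h\,\{B^2\Phi(w)/s^2\}^{1/3}.$$

For the asymptotic results we assume the following.

**(3.1)** The estimator is one of the four in Section 2, and $h\asymp n^{-1/5}$ is nonrandom. We have $Y_i=g(X_i)+\varepsilon_i$, where the errors are independent and identically distributed, are independent of the design, and satisfy $E\varepsilon_i=0$ and $E|\varepsilon_i|^{31}<\infty$. The design is either regularly spaced on the compact interval $\mathscr J$, or a random sample from a continuous, positive density $f$ on $\mathscr J$. We have $\mathscr I\subseteq\mathscr J$, and $\mathscr I$ is interior to $\mathscr J$ unless the estimator is local linear. The kernel is a symmetric, compactly supported density whose derivative is Hölder continuous with exponent $\alpha\in(0,1]$. Finally, $g>0$ on $\mathscr I$, and $f$ and $g$ have two continuous derivatives on a neighborhood of $\mathscr I$ in $\mathscr J$.

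These are the conditions of Hall and Huang, with their "sufficiently large" moment made explicit. We read their smoothness on $\mathscr I$ as smoothness near $\mathscr I$, since the estimator uses data just beyond its endpoints. We add one condition.

**(3.2)** If the estimator is of Priestley–Chao type and the design is regular, then either $\alpha\ge\frac12$ or $K'$ has bounded variation.

Put $r_n=h^{1/2}(\log n)^{1/4}$.

**THEOREM 3.2.** *Assume (3.1) and (3.2), and let $0\le\rho\le1$. In each case below, with probability 1, $\hat p$ exists and is unique for all large $n$, and $\max_i|n\hat p_i-1|\to0$.*

(a) *If $g'>0$ on $\mathscr I$, then with probability 1, $\hat p=p_{\rm unif}$ and $\hat g(\cdot|\hat p)=\tilde g$ for all large $n$.*

(b) *Suppose $g'>0$ on $\mathscr I$ except at one endpoint $x_0$, where $g'=0$ and $g''\ne0$. Then there are random variables $\Delta,R\ge0$ such that, with probability 1 for all large $n$,*

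$$\begin{aligned}\hat p_i&=n^{-1}(1+\Delta)&&\text{if }|X_i-x_0|>R,\\ \hat g(x|\hat p)&=(1+\Delta)\,\tilde g(x)&&\text{if }x\in\mathscr I\text{ and }|x-x_0|>R+h.\end{aligned}\tag{3.3}$$

*Moreover, $R=O_p(h)$, $\Delta=O_p(h^5)$ and $\|\hat g(\cdot|\hat p)-\tilde g\|=O_p(h^2)$.*

(c) *Suppose $g'>0$ on $\mathscr I$ except at one interior point $x_0$, near which $g$ has three continuous derivatives, with $g'(x_0)=g''(x_0)=0\ne g'''(x_0)$. Then (3.3) holds again and, with probability 1,*

$$R=O(r_n),\qquad\Delta=O(r_n^7),\qquad\|\hat g(\cdot|\hat p)-\tilde g\|=O(r_n^3).$$

The published theorem has $\Delta=O_p(h^{5/2})$ in part (b). In part (c) it has $\Delta=o_p(h^2)$ and the uniform bound $O_p(h^{5/4})$. All three are improved above, since $r_n^7$ and $r_n^3$ equal $h^{7/2}$ and $h^{3/2}$ up to logarithms. Note also that $\Delta=0$ when $\rho=0$, by (2.2).

Our last result accounts for the two departures from the published statement.

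**THEOREM 3.3.** (a) *Assume the conditions of Theorem 3.2(c), and that $E\varepsilon_i^2>0$. There is a constant $\kappa>0$ such that, with probability tending to 1, $\tilde g'(x)<0$ for some $x\in\mathscr I$ with $x\ge x_0+\kappa r_n$.*

(b) *Consider the Priestley–Chao estimator with $\mathscr J=[0,1]$, $X_i=i/n$ and $h=n^{-1/5}$. For each $0<\alpha<\frac12$ there is a kernel as in (3.1) with the following property. If the rest of (3.1) holds and $g'\ge0$ on $\mathscr I$, then for some $c>0$, with probability 1 for all large $n$ of the form $2^{5m}$,*

$$\tilde g'(x)\le2g'(x)-c\,h^{4\alpha-1}\qquad\text{whenever }x\in\mathscr I\text{ and }nx+\tfrac14\text{ is an integer}.$$

An increasing function cannot be a positive multiple of $\tilde g$ near a point where $\tilde g'<0$. Part (a) therefore shows that $r_n$ is the exact order of the radius, and that the variables $Z_1$ and $Z_2$ in Hall and Huang's Theorem 4.3(c) cannot be $O_p(1)$. In the same way, part (b) shows that without (3.2), parts (b) and (c) of Theorem 3.2 can fail for every $\alpha<\frac12$, and part (a) can fail for every $\alpha<\frac14$.

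## 4. Technical arguments.

### 4.1. Proof of Theorem 3.1.

We use the Lagrange multiplier theorem [Luenberger (1969), Section 8.3] in the following form. Let $v$ minimize a finite convex function $\Phi$ on a convex set $\Omega$ subject to $G_u\ge0$, where $u\mapsto G_u\in C(\mathscr I)$ is linear and $G_w>0$ on $\mathscr I$ for some $w\in\Omega$. Then there is a finite measure $\mu\ge0$ on $\mathscr I$ such that

$$\Phi(v)+\int G_u\,d\mu\le\Phi(u)\qquad\text{for all }u\in\Omega. \tag{4.1}$$

Here $\Omega=(0,\infty)^n$. We make three choices of $u$.

Taking $u=w$ gives

$$\Phi(v)+s\mu(\mathscr I)\le\Phi(w). \tag{4.2}$$

Taking $u=v$ gives $\int G_v\,d\mu=0$, so $v$ minimizes $\Phi(u)-\int G_u\,d\mu$ over $\Omega$. Thus $\phi'(v_i)=\int\xi_i\,d\mu$, and $|\phi'(v_i)|\le\eta\le\frac12$ by (4.2). Since $|\phi'(t)|\ge|t-1|/\max(1,t)$, we obtain $v_i\le2$ and $|v_i-1|\le2\eta$. On $(0,2]$ we have $\phi''\ge\frac14$, so $(v_i-1)^2\le8\phi(v_i)$. By the Cauchy–Schwarz inequality, for any set $\mathscr A$ of indices,

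$$\Big\|\sum_{i\in\mathscr A}(v_i-1)\xi_i\Big\|\le3B\Big\{\sum_{i\in\mathscr A}\phi(v_i)\Big\}^{1/2}. \tag{4.3}$$

Define the nonincreasing function

$$T(y)=\frac{9B^2}{s^2}\Big\{\sum_{X_i>y}\phi(v_i)+s\mu(y,\infty)\Big\}.$$

Let $y\ge x_0+r+h$ be such that $v_i\neq1$ for some $X_i>y$, and put $\delta=T(y-2h)-T(y+h)$. Our third choice is $u_i=v_i$ for $X_i\le y$, and $u_i=1$ otherwise. Then $G_u(x)=G_v(x)\ge0$ for $x\le y-h$, and $G_u(x)=G_{\mathbf 1}(x)\ge s$ for $x\ge y+h$. For $x$ in between, (4.3) gives

$$G_u(x)=G_{\mathbf 1}(x)+\sum_{y-2h<X_i\le y}(v_i-1)\xi_i(x)\ge s(1-\delta^{1/2}).$$

Hence, by (4.1),

$$0<\sum_{X_i>y}\phi(v_i)+s\mu[y+h,\infty)\le(\delta^{1/2}-1)\,s\mu(y-h,y+h).$$

In particular, $\delta>1$. Multiplying by $9B^2/s^2$ we get $T(y+h)\le(\delta^{1/2}-1)\delta$, that is, $T(y-2h)\le\delta^{3/2}$. By concavity of the cube root,

$$T(y-2h)^{1/3}-T(y+h)^{1/3}\ge\frac{\delta}{3\,T(y-2h)^{2/3}}\ge\frac13. \tag{4.4}$$

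Now suppose $v_i\ne1$, and let exactly $m$ of the points $y=x_0+r+h+3jh$, $j=0,1,\dots$, be less than $X_i$. Adding (4.4) over these points and using (4.2), we find $m\le3\{9B^2\Phi(w)/s^2\}^{1/3}$. Since $9^{4/3}<19$, it follows that $X_i-x_0\le r+h+3mh\le R$. By reflection, $x_0-X_i\le R$ also. □

### 4.2. Proof of Theorem 3.2.

After rescaling $K$ and $h$, we may assume that $K$ vanishes outside $[-\frac12,\frac12]$. For a regular design, let $f$ be the uniform density. The letters $c$ and $C$ denote positive, nonrandom constants. Apart from $O_p$ statements, bounds are uniform in $x\in\mathscr I$ and hold for large $n$ outside events whose probabilities are summable in $n$. By the Borel–Cantelli lemma they then hold eventually, with probability 1. We use $n\asymp h^{-5}$ freely.

Steps (i)–(iii) concern only the unconstrained estimator.

*Step* (i) [The kernel weights]. Put $\ell_i=1+n(X_{i+1}-X_{i-1})$. Then

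$$\max_i\ell_i\le C\log n,\qquad\sum_{X_i\in\mathscr B}\ell_i^2\le Cnh\quad\text{for all intervals }\mathscr B\text{ of length }h. \tag{4.5}$$

This is clear for a regular design. For a random design the gaps are within constant factors of uniform spacings, which have the joint law of $E_i/\sum_{j\le n+1}E_j$ for independent standard exponentials $E_j$. Except with probability $O(n^{-2})$, $\max E_i\le3\log n$. By Markov's inequality for sixth moments, except with probability $O\{n(nh)^{-3}\}=O(n^{-7/5})$, the averages of $E_i$ and of $E_i^2$ over every run of $\lceil nh\rceil$ consecutive indices lie in $[\frac12,3]$. Then $\sum E_j\asymp n$ and each run spans a length at least $ch$. So boundedly many runs cover the points in $\mathscr B$, and (4.5) follows. As $\ell_i\ge1$, (4.5) also bounds the number of those points.

We claim that $W_i(x)=W_i'(x)=0$ for $|x-X_i|\ge h$, and that, for $x,y\in\mathscr I$ with $|x-y|\le h$,

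$$|W_i|\le C\ell_ih^4,\qquad|W_i'|\le C\ell_ih^3,\qquad|W_i'(x)-W_i'(y)|\le C\ell_ih^3\Big|\frac{x-y}h\Big|^\alpha, \tag{4.6}$$

$$\sum_iW_i'(x)=O(h),\qquad\sum_iW_i'(x)(X_i-x)=1+o(1). \tag{4.7}$$

For Gasser–Müller and Priestley–Chao weights, the support property and (4.6) are immediate. The second sum in (4.7) is a Riemann approximation, with mesh tending to 0, to $-\int zK'(z)\,dz=1$. For Gasser–Müller weights the first sum is $h^{-1}\int K'=0$. For Priestley–Chao weights on a regular design it is $h^{-1}$ times a Riemann sum for $\int K'$ with mesh $O(h^4)$. It is therefore $O(h^{4\alpha-1})$, and $O(h^3)$ if $K'$ has bounded variation. This is our only use of (3.2). The first sum for Priestley–Chao weights on a random design is bounded in the Appendix.

For the other two estimators, note that the empirical distribution function of the design is uniformly within $n^{-1/3}=o(h)$ of its limit. In the random case this fails with probability at most $C\exp(-2n^{1/3})$, by the Dvoretzky–Kiefer–Wolfowitz inequality. Approximating a continuous, compactly supported function $H$ by step functions, we deduce that

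$$(nh)^{-1}\sum_iH(z_i)=f(x)\int_{x-hz\in\mathscr J}H(z)\,dz+o(1). \tag{4.8}$$

The range of integration contains $[-\frac12,0]$ or $[0,\frac12]$, so $S_0$ and $S_0S_2-S_1^2$ are bounded away from 0. As functions of $x/h$, the $S_j$ are bounded and have bounded, uniformly $\alpha$-Hölder derivatives, by (4.5). This gives (4.6), and the support property is clear.

Both estimators have $\sum_iW_i=1$, so $\sum_iW_i'=0$ and

$$\sum_iW_i'(x)(X_i-x)=1+\frac d{dx}\sum_iW_i(x)(X_i-x).$$

The last sum is 0 for local linear weights. For Nadaraya–Watson weights it is $-hS_1/S_0$, whose derivative tends to 0 because $hS_0'\to0$ and $hS_1'\to0$ by (4.8). This proves (4.7).

*Step* (ii) [The errors]. Condition on a design for which Step (i) holds. Let $\bar\varepsilon_i$ be $\varepsilon_iI(|\varepsilon_i|\le h^{-1/3})$ minus its mean. Except with probability $O(nh^{31/3})=O(n^{-16/15})$, we have $\varepsilon_i=\bar\varepsilon_i+O(h^{10})$ for all $i$.

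For an interval $\mathscr B$ of length $h$, the sum $\sum_{X_i\in\mathscr B}\ell_i^2\bar\varepsilon_i^2$ has mean $O(nh)$, and has $O(nh)$ terms, each at most $Ch^{-2/3}\log^2n$. By Hoeffding's inequality it is $O(nh)$, simultaneously for $O(1/h)$ such intervals covering $\mathscr J$. With (4.5), (4.6) and the Cauchy–Schwarz inequality, this yields

$$\sum_i\xi_i^2\le Ch^2,\qquad\sum_i(|\xi_i|+|W_i'|)\le \frac Ch,\qquad\max_i\|\xi_i\|\le Ch^{8/3}\log n,\qquad\|\tilde g\|\le C. \tag{4.9}$$

Put $N(x)=\sum_iW_i'(x)\bar\varepsilon_i$, and write $\|\cdot\|_q$ for the conditional $L^q$ norm. Bernstein's inequality in moment form states that independent, centered variables with $|\zeta_i|\le A$ satisfy

$$\Big\|\sum\zeta_i\Big\|_q\le C\Big\{\Big(q\sum E\zeta_i^2\Big)^{1/2}+qA\Big\},\qquad q\ge2;$$

see Boucheron, Lugosi and Massart [(2013), Chapter 2] for this and for Hoeffding's inequality. By (4.5) and (4.6), for $2\le q\le\log n$ and $|x-y|\le h$,

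$$\|N(x)\|_q\le Cq^{1/2}h,\qquad\|N(x)-N(y)\|_q\le Cq^{1/2}h\,|(x-y)/h|^\alpha .$$

Let $\mathscr B\subseteq\mathscr I$ be an interval of length at most $h$. The supremum of $|N|$ on $\mathscr B$ is at most its value at an endpoint plus the sum, over $m\ge0$, of the largest of the $2^m$ absolute increments of $N$ along the $m$th dyadic partition of $\mathscr B$. So, for $2/\alpha\le q\le\log n$,

$$\Big\|\sup_{\mathscr B}|N|\Big\|_q\le Cq^{1/2}h\sum_{m\ge0}2^{m/q-m\alpha}\le Cq^{1/2}h. \tag{4.10}$$

Take $q=\log n$. By Markov's inequality, the supremum exceeds $e^2$ times this bound with probability at most $n^{-2}$. Covering $\mathscr I$ by $O(1/h)$ intervals, we obtain

$$\|N\|\le Ch(\log n)^{1/2}. \tag{4.11}$$

The same proof gives the same bound for $N^*(x)=\sum_iW_i'(x)X_i\bar\varepsilon_i$.

*Step* (iii) [The derivative of $\tilde g$]. Expanding $g(X_i)$ about $x$, and using (4.9), (4.11) and the second part of (4.7), we find

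$$\tilde g'(x)=g(x)\sum_iW_i'(x)+\{1+o(1)\}\,g'(x)+N(x)+O(h), \tag{4.12}$$

$$\beta(x)\equiv\sum_i\xi_i(x)(X_i-x)=g(x)+N^*(x)-xN(x)+o(1)=g(x)+o(1). \tag{4.13}$$

Let $s$ be the least number, not smaller than $h$, for which

$$\tfrac12g'-s\le\tilde g'\le\tfrac32g'+s\quad\text{on }\mathscr I. \tag{4.14}$$

By (4.7) and (4.12), $s\le Ch+\sup_{\mathscr I}(|N|-\frac14g')_+$. In particular,

$$h\le s\le Ch(\log n)^{1/2}. \tag{4.15}$$

In case (a) it follows that $\tilde g'>0$ on $\mathscr I$, which proves that part.

Put $k=1$ in case (b) and $k=2$ in case (c), so that $g'(x)\asymp|x-x_0|^k$ on $\mathscr I$. In case (b) we also have

$$s=O_p(h). \tag{4.16}$$

Indeed, $\frac14g'\ge cjh$ on the block $\{x\in\mathscr I:jh\le|x-x_0|\le(j+1)h\}$. By (4.10) with $q$ fixed, the supremum of $|N|$ over a block has second moment $O(h^2)$. Hence the conditional probability that $\sup(|N|-\frac14g')>zh$ is at most $C\sum_{j\ge0}(z+cj)^{-2}$, which tends to 0 as $z\to\infty$.

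*Step* (iv) [A feasible vector]. Let $g_0=\inf_{\mathscr I}g>0$. Fix a compactly supported $C^2$ function $L$ with $L'=8/g_0$ on $[-1,1]$. For a constant $M\ge1$, to be chosen, put

$$r=Ms^{1/k},\qquad\psi(x)=sr\,L\{(x-x_0)/r\},\qquad w_i=1+\psi(X_i).$$

Then $r\ge Mh$, and $|\psi|\le\frac12$ for large $n$. Expand $\psi(X_i)$ about $x$. The remainders contribute at most $h^2\sup|\psi''|\sum_i|\xi_i|\le Csh/r$ to $G_w$, so

$$G_w\ge(1+\psi)\,\tilde g'+\psi'\beta-Cs/M,$$

with $C$ independent of $M$. By (4.13), $g_0/2\le\beta\le C$.

If $|x-x_0|\le r$, then (4.14) gives $G_w(x)\ge-2s+4s-Cs/M$. If $|x-x_0|\ge r$, it gives $\tilde g'(x)\ge(cM-1)s$, and so $G_w(x)\ge\frac12(cM-1)s-Cs$ once $cM>1$. Thus conditions (a) and (b) of Theorem 3.1 hold for a sufficiently large $M$, which we now fix.

By (4.5), at most $Cnr$ of the $w_i$ differ from 1, each by at most $Csr$. Therefore

$$\Phi(v)\le\Phi(w)\le Cns^2r^3. \tag{4.17}$$

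Since $r\le Ms^{1/2}$, (4.9) and (4.15) give

$$\eta\le Cns^{5/2}h^{8/3}\log n\le Ch^{1/6}(\log n)^{9/4}\to0 .$$

So condition (c) holds as well.

*Step* (v) [Conclusion]. Apply Theorem 3.1 with $B=Ch$. Together with (2.2) and (4.17), it gives $\max_i|v_i-1|\to0$ and

$$R\le r+h+C(nh^5)^{1/3}r\le Cr,\qquad0\le\Delta\le Cs^2r^3 .$$

Property (3.3), and the convergence $\max_i|n\hat p_i-1|\to0$, follow from (2.2). In case (b), $r$ and $s$ are $O_p(h)$ by (4.16). In case (c), $r=O(r_n)$ and $s=O(r_n^2)$ by (4.15). This gives the stated orders of $R$ and $\Delta$.

Finally, put $e(x)=\sum_i(v_i-1)W_i(x)Y_i$. This function vanishes for $|x-x_0|\ge R+h$, and

$$\hat g(\cdot|\hat p)-\tilde g=(1+\Delta)\,e+\Delta\,\tilde g .$$

In case (b), (4.3) and (4.17) give $\|e'\|=O_p(h)$, so $\|e\|\le(R+h)\|e'\|=O_p(h^2)$. In case (c), $e$ vanishes at both ends of the interval $|x-x_0|\le R+h$. On that interval, $e'=G_v-\tilde g'\ge-\tilde g'\ge-Cs$, by (4.14). Integrating from the left end bounds $e$ below, and integrating from the right end bounds it above. Hence $\|e\|\le Csr=O(r_n^3)$. Since $\|\tilde g\|\le C$, the proof is complete. □

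### 4.3. Proof of Theorem 3.3.

*Part* (a). Condition on a design for which Step (i) holds. For large $n$, the interval $[x_0+\kappa r_n,\,x_0+2\kappa r_n]$ contains at least $h^{-1/2}$ points $x_j$ spaced $2h$ apart. The variables $\tilde g'(x_j)$ involve disjoint sets of errors, so they are independent.

By (4.7) and Taylor expansion, their means are at most $Ch\{\kappa^2(\log n)^{1/2}+1\}$, with $C$ independent of $\kappa$. Their variances are at least $ch^2$, because

$$\tfrac12\le\Big\{\sum_iW_i'(x_j)(X_i-x_j)\Big\}^2\le Cnh^3\sum_iW_i'(x_j)^2 .$$

By the Berry–Esseen theorem, each standardized distribution function differs from that of a standard normal variable $Z$ by at most $C\sum_i|W_i'|^3/(\sum_iW_i'^2)^{3/2}\le Ch^2\log n$. Thus, for small $\kappa$ and large $n$,

$$P\{\tilde g'(x_j)<0\}\ge P\{Z>C\kappa^2(\log n)^{1/2}+C\}-Ch^2\log n\ge h^{1/4}.$$

The probability that no $\tilde g'(x_j)$ is negative is at most $\exp(-h^{-1/4})$, which tends to 0.

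*Part* (b). Let $K$ vanish outside $[-\frac12,\frac12]$, and on that interval put

$$K(z)=c_0\sum_{j\ge1}2^{-j(1+\alpha)}\{1-\cos(2\pi2^jz)\},$$

where $c_0$ makes $K$ a density. Its derivative, $2\pi c_0\sum_j2^{-j\alpha}\sin(2\pi2^jz)$, vanishes at $\pm\frac12$. The derivative is $\alpha$-Hölder because $\sum_j2^{-j\alpha}\min(1,2^jt)\le Ct^\alpha$.

If $n=2^{5m}$, then exactly $nh=2^{4m}$ of the $z_i$ lie in $[-\frac12,\frac12)$, and they are equally spaced. Averaging over them removes the terms with $j<4m$, leaving

$$\sum_iW_i'(x)=\frac{2\pi c_0}h\sum_{j\ge4m}2^{-j\alpha}\sin(2\pi2^{j-4m}nx).$$

When $nx+\frac14$ is an integer, the first sine is $-1$ and the others vanish. The right side then equals $-2\pi c_0h^{4\alpha-1}$. Results (4.11) and (4.12) were obtained without (3.2), and $h(\log n)^{1/2}=o(h^{4\alpha-1})$. The assertion follows. □

## APPENDIX

**Priestley–Chao weights with random design.** We prove the first part of (4.7) in this case, for every $\alpha>0$. Put $\gamma=n^{-1}\log^2n$ and $H_x(u)=h^{-2}K'\{(x-u)/h\}$, so that $\int H_x=0$. Let $\tau(u)$ be the smaller of $u+\gamma$ and the first design point in $[u,\infty)$, if there is one. By (4.5) all gaps are less than $\gamma$, and then $\sum_iW_i'(x)$ equals

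$$Q(x)\equiv\int\big[H_x\{\tau(u)\}-H_x(u)\big]\,du .$$

The integrand vanishes for $|u-x|>h$, and $|Q(x)-Q(y)|\le Ch^{-3}|x-y|^\alpha$. Using a grid of spacing $h^{4/\alpha}$, we need only show that $P\{|Q(x)|>h\}$ decreases faster than every power of $n$, uniformly in $x$. The design is a Poisson process of intensity $nf$ conditioned to have $n$ points, an event of probability at least $cn^{-1/2}$. It is therefore enough to prove this for the Poisson process.

As $f$ is Lipschitz near $\mathscr I$, the density of $\tau(u)$ at $y\in(u,u+\gamma)$ is

$$nf(y)\exp\Big(-n\int_u^yf\Big)=nf(y)\,e^{-nf(y)(y-u)}\{1+O(n\gamma^2)\},$$

and the remaining mass is at most $e^{-cn\gamma}$. The integral of this density over $u\in(y-\gamma,y)$ is $1+O(n\gamma^2)$. Since $\int|H_x|\le C/h$, we get $EQ(x)=O(n\gamma^2/h)=o(h)$.

Now split the range of integration into $O(h/\gamma)$ consecutive intervals of length $\gamma$. The contributions to $Q(x)$ from the even-numbered intervals are independent, as are those from the odd-numbered ones. Each contribution is bounded in absolute value by $C\gamma h^{-2}(\gamma/h)^\alpha$. The squares of these bounds sum to at most $C\gamma h^{-3}(\gamma/h)^{2\alpha}\le h^2n^{-\alpha}$, for large $n$. Hoeffding's inequality gives

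$$P\{|Q(x)-EQ(x)|>h/2\}\le4\exp(-cn^\alpha),$$

as required. □
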